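# The Price of Operating Envelopes: Tight Welfare Bounds for Communities of Independent Prosumers on Radial Feeders with One-Way Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Operating envelopes (OEs) keep a distribution network safe without central dispatch, and two-part pricing lets an energy community make the best use of a given envelope. We determine the order of the welfare that this arrangement gives up against fully informed optimal dispatch. We consider radial feeders with convex, monotone limits on line flows, and price-taking prosumers with independent private resources who all import or all export. No prosumer can use more than a fraction $1/B$ of any network limit. Member-level OEs can lose almost all of the welfare for every $B$. With well-chosen communities and one aggregate-level OE each, the worst-case fraction lost is $\Theta(B^{-1/3})$. For every fixed number $d$ of shared OEs per member, we find the worst-case loss up to a constant factor. Its exponent is $(2^d-1)/(2^{d+1}-1)$. Nested OEs attain it, and neither overlap nor nonnegative locational weights improve it. With unlimited unweighted OEs the loss is $\Theta(B^{-1/2})$, and $(1+o(1))\log_2\log_2B$ tiers are necessary and sufficient to reach this order. The same rates hold additively for members who both import and export, if marginal utilities are bounded and one direction dominates on average along the feeder.

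## I. Introduction and Background

A distribution system operator (DSO) has two broad ways to accommodate distributed energy resources (DER). It can collect the state of every prosumer, solve an optimal power flow, and post distribution locational marginal prices (dLMP) [1], [2]. Alternatively, it can publish OEs in advance and leave prosumers free to act within them [3]. The second approach discloses no network data, but it commits capacity before the DSO knows who needs it.

Energy communities soften this drawback by pooling capacity. Alahmed, Cavraro, Bernstein, and Tong designed community prices for *member-level* OEs [4] and for an *aggregate-level* OE [5]. Their two-part pricing in [5] is profit-neutral, individually rational, and welfare optimal for the envelope it is given. This leaves open how the outcome compares with what the network could have delivered. Small communities pool little uncertainty. Large ones span many buses, so their envelopes must remain safe when the worst-located members use them.

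This paper quantifies the resulting gap, which we call the *price of envelopes*. We work on radial feeders with convex, monotone flow limits. Members are price takers whose resources are independent given the DSO's forecast. Our main results concern *one-way* periods, in which all members import or all export. The feeder enters only through its *headroom* $B$, the number of fully loaded members that it can carry at any one location.

The contributions are fourfold. First, member-level OEs guarantee no positive fraction of the optimal welfare, whereas one aggregate-level OE per community guarantees $1-O(B^{-1/3})$, regardless of the feeder's size or shape. Second, $d$ tiers of nested OEs reduce the fraction lost to the order of

$$\delta_d(B):=\left(\frac{(\ln B)^{2^{d-1}-1}}{B^{2^d-1}}\right)^{1/(2^{d+1}-1)},$$

so the successive exponents are $1/3,\,3/7,\,7/15,\ldots$. Third, for each fixed $d$ this rate is optimal in the worst case, logarithm included. The lower bound covers all systems of linear limits with nonnegative coefficients in which each member shares at most $d$ limits. Unweighted OEs, however many, cannot guarantee a loss below order $B^{-1/2}$. Fourth, for bounded marginal utilities, the rates extend additively to fixed communities of two-way prosumers when one direction dominates on average.

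Among related studies, [6] compares nodal OEs with network-wide constraints, and [7] computes coupled envelopes for a coordinated group of customers. Both measure the gains in case studies. The work in [8] studies stable partitions of a feeder into local markets when network violations are penalized. To our knowledge, no earlier work gives matching welfare bounds for envelopes that must be safe under every compliant behavior.

Our upper bounds build on two known ideas. One replaces the optimum by independent decisions with the same means, as in correlation-gap and ex-ante relaxation arguments [9]–[11]. The other approximates tree constraints by intervals of a depth-first order [12]. The multi-tier construction and the lower bounds are, as far as we know, new. The same exponents occur in batched bandit problems [13], where they count rounds of learning.

Table I lists the main symbols. We write $z(S):=\sum_{i\in S}z_i$, $[t]:=\{1,\ldots,t\}$, and $(a)^+:=\max\{a,0\}$. The expected positive part of $X$ is $\mathbb E(X)^+$. The vector $\mathbf 1_S$ indicates $S$, and vector inequalities are elementwise.

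**Table I: Major symbols.**

| Symbol | Description |
|---|---|
| $B$ | Headroom of the feeder |
| $d$ | Depth of an OE system |
| $\Gamma_d(B)$ | Price of envelopes |
| $k_\ell,\ m_\ell$ | Size and margin of tier $\ell$ |
| $W^*,\ W(\mathcal E)$ | Benchmark welfare and welfare under OE system $\mathcal E$ |
| $z_i,\ x_i$ | Net consumption of member $i$ and its magnitude |

In §II, we set up the model. In §III, we present the tiered OEs and their pricing, and §IV states the welfare bounds. A numerical example and conclusions follow in §V and §VI. Proofs are in the appendix.

## II. OEs on a Feeder: Models, Benchmark, and Safety

### A. Feeder and Headroom

The members $\mathcal N:=[N]$ are attached to the buses of a rooted tree and numbered in depth-first order. The set $T_e$ of members downstream of line $e$ is then an interval. Net consumption is measured in units of the largest connection rating, so $z_i\in[-1,1]$. With line flows $f_e(z):=z(T_e)$, the feasible region is

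$$\mathcal F:=\{z:\ f(z)\in\mathcal G^+,\ -f(z)\in\mathcal G^-\}.\tag{1}$$

The sets $\mathcal G^\pm$ are closed, convex, and *monotone*, meaning that $f'\le f\in\mathcal G^\pm$ implies $f'\in\mathcal G^\pm$.

**Definition 1** (Headroom). *The feeder has headroom $B$ if $B\mathbf 1\in\mathcal G^+\cap\mathcal G^-$.*

We assume $B\ge8$ throughout. For $\mathcal G=\mathcal G^\pm$ and $\rho\in[0,1]$, it follows that

$$f\in\mathcal G,\quad f'\le\rho f+(1-\rho)B\mathbf 1\quad\Longrightarrow\quad f'\in\mathcal G.\tag{2}$$

The model includes linearized DistFlow [14] with a common power factor, where thermal limits bound each flow and voltage limits bound positively weighted sums of flows along paths. Limits that can never bind may be omitted. Headroom $B$ then says that one rating, placed anywhere, uses at most $1/B$ of any limit. Appendix A shows that the exact DistFlow equations are also covered when all members import.

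### B. Member DER and Payment

The *type* $\theta_i$ of member $i$ consists of a closed interval $\mathcal Z_i\subseteq[-1,1]$ containing $0$ and a concave Lipschitz utility $U_i$ on it, with $U_i(0)=0$. In the model of [5] with curtailable generation and no minimum consumption, $U_i(z_i)$ is the best utility at net consumption $z_i$ minus the utility of self-supply.

Types are independent, but need not be identically distributed. The DSO knows their distributions and not their realizations. To avoid measurability questions, each type takes finitely many values. No bound depends on how many.

Energy is billed under net energy metering (NEM), $P^{\rm NEM}(z):=\max\{\pi^+z,\pi^-z\}$, with $\pi^+\ge\pi^-\ge0$.

### C. Benchmark: Fully Informed Dispatch

The benchmark observes all types and uses the whole feasible region, as ideal dLMP would:

$$W^*:=\mathbb E\max_{z\in\mathcal F,\ z_i\in\mathcal Z_i}\Big\{\sum_iU_i(z_i)-P^{\rm NEM}(z(\mathcal N))\Big\}.\tag{3}$$

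We fix a maximizer $z^*$ for each type profile.

### D. OE Systems

**Definition 2** (OE system). *An OE system $\mathcal E$ is a family of constraints $\underline z_S\le z(S)\le\overline z_S$ with $\underline z_S\le0\le\overline z_S$, chosen before types are realized. It includes one OE within $[-1,1]$ for each member. An OE is shared if $|S|\ge2$. The depth of $\mathcal E$ is the largest number of shared OEs that contain one member. The system is nested if any two of its sets are disjoint or one contains the other. It is safe if every $z$ that satisfies it lies in $\mathcal F$.*

The *communities* are the connected components formed by the shared OEs. Depth $0$ means member-level OEs only, and depth $1$ gives each community one aggregate-level OE, as in [5]. Each community $C$ maximizes its own welfare and pays its own bill, so

$$W(\mathcal E):=\mathbb E\max_{z\text{ satisfies }\mathcal E,\ z_i\in\mathcal Z_i}\Big\{\sum_iU_i(z_i)-\sum_CP^{\rm NEM}(z(C))\Big\}.\tag{4}$$

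When $W^*>0$, the *loss* of $\mathcal E$ is $1-W(\mathcal E)/W^*$.

A period is *one-way* if $\mathcal Z_i\subseteq[0,1]$ for all members and types, or if $\mathcal Z_i\subseteq[-1,0]$ for all of them. Evening charging and the export of midday surplus are examples. We then write $x_i:=|z_i|$ and $V_i(x_i):=U_i(z_i)-P^{\rm NEM}(z_i)$. Both objectives above become $\sum_iV_i(x_i)$, and feasibility becomes $f(x)\in\mathcal G$ for the relevant $\mathcal G=\mathcal G^\pm$.

For one-way periods we also consider *weighted* OE systems. These consist of member-level OEs and finitely many limits $a^\top x\le c$ with $a\ge0$ and $c\ge0$. A limit contains the members that have positive coefficients, and depth, safety, and welfare are defined as before.

**Definition 3** (Price of envelopes). *$\Gamma_d(B)$ is the supremum, over one-way instances with headroom $B$ and $W^*>0$, of the infimum loss of safe OE systems of depth at most $d$. We write $\Gamma_\infty(B)$ when depth is unrestricted.*

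## III. Tiered OEs and Two-Part Pricing

### A. Tiered OE Policy

Choose sizes $1\le k_1\le\cdots\le k_d$ with every ratio $k_{\ell+1}/k_\ell$ an integer, and choose $\gamma_\ell\in[1,\sqrt{k_\ell}]$ for $\ell<d$. Define the margins and the reserve by

$$m_\ell:=5\gamma_\ell\sqrt{k_\ell}\ \ (\ell<d),\qquad m_d:=0,\qquad\Delta:=2k_1+2\sum_{\ell<d}m_\ell\frac{k_{\ell+1}}{k_\ell}.$$

**Tiered OE policy (one-way periods).** *Let $y_i:=\mathbb Ex_i^*$, and place member $i$ at position $y([i-1])$ on the real line. A tier-$\ell$ group is the set of members positioned in one cell $[jk_\ell,(j+1)k_\ell)$, where $j$ is an integer. With $\rho:=B/(B+\Delta)$, impose $0\le x_i\le1$ on every member and*

$$0\le x(S)\le\rho(k_\ell+m_\ell)\quad\text{on every tier-}\ell\text{ group }S.$$

The tier-$d$ groups are the communities. If a set receives several OEs, the tightest applies.

**Lemma 1** (Safety and welfare). *In a one-way period, the tiered OE policy is safe and nested, has depth at most $d$, and achieves welfare at least $(1-\Lambda)W^*$, where*

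$$\Lambda:=\frac\Delta B+\sum_{\ell<d}\frac{e^{-\gamma_\ell^2}}{\sqrt{k_\ell}}+\frac1{2\sqrt{k_d}}+\frac9{4k_d}.\tag{5}$$

*Proof:* See Appendix C. □

### B. Tiered OE Policy: Structure and Intuitions

*a) One tier.* A line splits at most two communities, so safety costs a fraction of order $k_1/B$ of the capacity. Fluctuations within a community cost a fraction of order $1/\sqrt{k_1}$. The two balance at $k_1\asymp B^{2/3}$.

*b) Several tiers.* Only the community's own OE is meant to bind often. The inner OEs have margins of several standard deviations. They prevent the community from concentrating its allowance at one location, which allows the community to be larger.

### C. Two-Part Pricing

Fix a community $C$, its realized types, and its optimal schedule $z$ in (4). Let $\pi_C\in\partial P^{\rm NEM}(z(C))$ and $\mu_S$ be the associated optimal multipliers, with one $\mu_S$ per shared OE. Here $\mu_S>0$ only if the import limit binds, and $\mu_S<0$ only if the export limit binds.

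Let $[\underline o_i,\overline o_i]\ni0$ be the OEs that members would have as standalone NEM customers. As in [5], we assume that every profile within them satisfies $\mathcal E$. Define the shares

$$\overline z_{iS}:=\overline o_i+\frac{\overline z_S-\overline o(S)}{|S|},\qquad\underline z_{iS}:=\underline o_i+\frac{\underline z_S-\underline o(S)}{|S|}.$$

**Pricing policy.** *Member $i\in C$ pays $\pi_iz_i-A_i$, where, summing over shared OEs,*

$$\pi_i:=\pi_C+\sum_{S\ni i}\mu_S,\qquad A_i:=\sum_{S\ni i}\max\{\mu_S\overline z_{iS},\ \mu_S\underline z_{iS}\}.$$

With one shared OE, the price is uniform and this is the tariff of [5]. The extension to several OEs is a standard duality argument.

**Proposition 1** (Decentralized implementation). *Under the pricing policy, $z_i$ is a best response of price-taking member $i$ within its own limits, and the only one if $U_i$ is strictly concave. The community operator is profit-neutral, and every member obtains at least its standalone surplus.*

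*Proof:* See Appendix C. □

## IV. Price of Envelopes

We begin with the guarantees of the tiered policy. The constants $C_d,c_d>0$ depend only on $d$, and $C_\infty$ is absolute.

**Theorem 1** (Achievability). *In every one-way period with independent types and headroom $B$, there are safe nested OE systems with*

1. *depth at most $1$ and loss at most $\frac32B^{-1/3}+9B^{-2/3}$;*
2. *depth at most $d$ and loss at most $C_d\,\delta_d(B)$, for each $d\ge1$;*
3. *depth at most $1+\log_2\log_2B$ and loss at most $C_\infty B^{-1/2}$.*

*Proof:* See Appendix C. □

The bounds do not depend on the number of members, the topology, or the scale of the utilities. The next theorem shows that their orders cannot be improved.

**Theorem 2** (Converse).

1. *For every $B$, $\Gamma_0(B)=1$.*
2. *For every $B$ there is a one-way instance on a path, with thermal limits only and headroom $B$, such that the following holds. For each fixed $d\ge1$ and all large $B$, every safe weighted OE system of depth at most $d$ has loss at least $c_d\,\delta_d(B)$. Moreover, loss $O(B^{-1/2})$ requires depth at least $(1-o(1))\log_2\log_2B$.*
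3. *For all large $B$ there is a one-way instance with two load buses, one voltage limit, and headroom $B$, in which every safe unweighted OE system, of any depth, has loss at least $0.02B^{-1/2}$.*

*Proof:* See Appendix C. □

Part 2 rests on the certificate of safety that duality provides for each line. This certificate cannot rely much on small groups, because their fluctuations waste capacity. Near the line it cannot rely on large groups either, because they extend past it. Applying this observation at $d+1$ distances from the line forces some member into $d+1$ groups of different sizes.

**Corollary 1** (Price of envelopes). *$\Gamma_0(B)=1$, $\Gamma_d(B)=\Theta(\delta_d(B))$ for each fixed $d\ge1$, and $\Gamma_\infty(B)=\Theta(B^{-1/2})$.*

In Theorem 1, the groups change with the forecast and members do not trade in opposite directions. Both restrictions can be lifted for an additive guarantee. Call a period *directional* if $y:=\mathbb Ez^*$ satisfies $y(I)\ge-B^{1/4}$ for all intervals $I$ of members, or $y(I)\le B^{1/4}$ for all of them. This includes one-way periods, and it allows importing homes to be scattered among exporting ones.

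**Theorem 3** (Two-way members and fixed communities). *Suppose that types are independent, the period is directional, every $U_i$ is $\bar\pi$-Lipschitz, and $\pi^+\le\bar\pi$. For each $d\ge1$, some safe nested OE system of depth at most $d$ satisfies*

$$W^*-W(\mathcal E)\le C_d\,\bar\pi N\delta_d(B).$$

*With depth at most $1+\log_2\log_2B$, the bound is $C_\infty\bar\pi NB^{-1/2}$. The groups are blocks of consecutive members and do not depend on the type distributions.*

*Proof:* See Appendix C. □

These orders are also tight, since the instances in parts 2 and 3 of Theorem 2 have $W^*=\Theta(N)$ and bounded marginal utilities. Lastly, one tier needs neither the full distributions nor convexity of the network model.

**Proposition 2** (One scenario suffices). *Consider a one-way period with independent types, $N\ge B$, and $\bar\pi$ as in Theorem 3. Let $\mathcal G$ be any nonempty closed set satisfying (2). Form communities of $k:=\lfloor B^{2/3}\rfloor$ consecutive members, the last possibly smaller. Compute the optimal dispatch $x'$ for one independently sampled type profile, and impose $0\le x_i\le1$ and $x(C)\le(1-2k/B)x'(C)$. This system is always safe, and its expected welfare is at least $W^*-O(\bar\pi NB^{-1/3})$.*

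*Proof:* See Appendix C. □

## V. Numerical Example

The following example is computed by hand. A uniform line has 1024 members, with member $i$ at distance $i$ from the substation. Each independently has one unit to export with probability $1/2$, and nothing otherwise. The voltage limit is $\sum_ii\,x_i\le262400$, which the mean profile meets with equality. Thus $B=256.25$.

**Table II: Share of the expected available energy that is exported.**

| OE system | Share |
|---|---|
| Best member-level OEs | below 70.8% |
| Best single feeder-wide OE, with members free up to their ratings | below 58.8% |
| Sixteen communities of 64 neighbors, each with OE 31 | above 91.9% |

Safe member-level OEs sum to less than 724, since $1+\cdots+724=262450$. A safe feeder-wide OE is below 301, since the farthest members may use all of it. For the sixteen communities, the worst case is $31\cdot64\cdot136-16\cdot465=262384$, which is safe. With $X\sim\mathrm{Bin}(64,1/2)$, each community exports

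$$\mathbb E\min\{X,31\}=31-\tfrac12\big(\mathbb E|X-31|-1\big)\ge31-\tfrac12(\sqrt{17}-1)>29.43$$

of an expected 32 units.

## VI. Conclusion

For independent members in one-way periods on radial feeders, we determined the worst-case price of envelopes at every fixed depth. The largest gain comes from the first tier: a single shared OE per community turns the absence of any guarantee into asymptotic optimality against fully informed dispatch. Communities achieve this with two-part prices, without network data, and without communicating with one another.

Several limitations remain. Common weather effects must be known to the DSO for the welfare bounds to apply, although safety never depends on the forecast. The lower bounds are asymptotic and their constants are not optimized. We do not treat general counterflows, unbalanced networks, storage, or strategic members, and we let the DSO draw the communities. The multi-tier bounds are not established for the exact AC model under exports.

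## Appendix A: Exact Power Flow under Imports

Let line $e$ run from bus $a$ to bus $b$, with resistance $R_e\ge0$, reactance $X_e\ge0$, and squared current $I_e$. Loads have a common reactive-to-active ratio $\kappa\ge0$. With squared voltages $v$ and a fixed substation voltage, the DistFlow equations [14] are

$$P_e=f_e+\sum_{e'}R_{e'}I_{e'},\qquad Q_e=\kappa f_e+\sum_{e'}X_{e'}I_{e'},$$

$$v_b=v_a-2(R_eP_e+X_eQ_e)+(R_e^2+X_e^2)I_e,\qquad I_e=\frac{P_e^2+Q_e^2}{v_a}=:\Phi_e(f,I),$$

where the sums run over $e$ and the lines below it. The next lemma is in the spirit of known exact relaxations [15].

**Lemma 2.** *The set $\mathcal G_0$ of flows $f\ge0$ that admit a solution with $I\le\overline I$ and $v\ge\underline v>0$ is closed and convex. Moreover, $0\le f'\le f\in\mathcal G_0$ implies $f'\in\mathcal G_0$.*

*Proof:* The first three equations make $P,Q,v$ affine in $(f,I)$, with $P,Q$ nondecreasing and $v$ nonincreasing. Hence the set of $(f,I)\ge0$ with $\Phi(f,I)\le I\le\overline I$ and $v\ge\underline v$ is convex and compact. Its projection on $f$ contains $\mathcal G_0$.

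Take $(f,I)$ in this set and $0\le f'\le f$. The continuous map $\Phi(f',\cdot)$ sends the box $[0,I]$ into itself, so it has a fixed point. That point is a solution within the limits, and so $f'\in\mathcal G_0$. Thus the projection equals $\mathcal G_0$, which proves both claims. □

Import periods therefore fit (1), with $\mathcal G^+:=\{f:(f)^+\in\mathcal G_0\}$ and $\mathcal G^-$ the whole space.

## Appendix B: Two Probability Estimates

**Lemma 3.** *(a) Let $1\le\gamma\le\sqrt k$. Let $X$ be a sum of independent variables that either lie in $[0,1]$ with total mean at most $2k$, or lie in $[-1,1]$ and number at most $k$. Then*

$$\mathbb E\big(X-\mathbb EX-3\gamma\sqrt k\big)^+\le\sqrt k\,e^{-\gamma^2}.$$

*(b) If $X\sim\mathrm{Bin}(n,1/2)$ and $g\in[n]$, then $\Pr\{X\ge n/2+\sqrt{ng}/4\}\ge24^{-g}$.*

*Proof:* (a) For $0<\lambda\le1$ we have $\mathbb Ee^{\lambda(X-\mathbb EX)}\le e^{2k\lambda^2}$. In the first case this follows from the Chernoff estimate $\exp((e^\lambda-1-\lambda)\mathbb EX)$, and in the second from Hoeffding's lemma. Now apply $(a)^+\le e^{\lambda a}/\lambda$ with $\lambda=\gamma/\sqrt k$.

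(b) A sum $R$ of $n'$ random signs has $\mathbb ER^4\le3n'^2$. The Paley–Zygmund inequality and symmetry give $\Pr\{R\ge\sqrt{n'/2}\}\ge1/24$. Split the $n$ trials into $g$ blocks of size at least $n/(2g)$. Each block independently exceeds its mean by at least $\sqrt{n/g}/4$ with probability at least $1/24$. □

## Appendix C: Proofs

### A. Proof of Lemma 1

Nesting and the depth bound follow from the divisibility of the sizes.

*Safety.* The positions of the members of $T_e$ span a length of at most $y(T_e)$. The tier-1 cells that meet this span form an interval $J$ of length at most $y(T_e)+2k_1$.

Partition $J$ into maximal cells. At most two cells of tier $\ell+1$ meet $J$ without lying in it. Hence the partition uses at most $2k_{\ell+1}/k_\ell$ cells of each tier $\ell<d$. Adding the OEs of all cells in the partition, every compliant $x$ satisfies

$$x(T_e)\le\rho\big(y(T_e)+\Delta\big)=\rho f_e(y)+(1-\rho)B.$$

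Convexity gives $f(y)\in\mathcal G$, so (2) proves safety.

*Welfare.* We have $V_i(x_i^*)\ge0$, since resetting $x_i^*$ to zero is feasible. Let $\tilde x_i:=\mathbb E[x_i^*\mid\theta_i]$. These variables are independent, have means $y_i$, and lie in the members' realized ranges. By Jensen's inequality,

$$V_i(\tilde x_i)\ge0,\qquad\sum_i\mathbb EV_i(\tilde x_i)\ge W^*.$$

For a tier-$\ell$ group $S$, let $\phi_S:=(\tilde x(S)-k_\ell-m_\ell)^+/k_\ell$. Define

$$x_i:=\rho\,\tilde x_i\Big(1-\sum_{S\ni i}\phi_S\Big)^+,$$

where the sum has one group per tier. This schedule is compliant, because $\tilde x(S)(1-\phi_S)^+\le k_\ell+m_\ell$. By concavity,

$$V_i(x_i)\ge\rho\Big(1-\sum_{S\ni i}\phi_S\Big)V_i(\tilde x_i).\tag{6}$$

Fix $i\in S$ and let $X:=\tilde x(S\setminus\{i\})$, which is independent of $\theta_i$. Its mean and variance are at most $y(S)\le k_\ell+1$. Therefore

$$k_\ell\,\phi_S\le(X-\mathbb EX+2-m_\ell)^+.$$

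For $\ell<d$ we have $m_\ell-2\ge3\gamma_\ell\sqrt{k_\ell}$, and Lemma 3(a) gives $\mathbb E[\phi_S\mid\theta_i]\le e^{-\gamma_\ell^2}/\sqrt{k_\ell}$. For $\ell=d$,

$$\mathbb E[\phi_S\mid\theta_i]\le\frac{2+\frac12\sqrt{k_d+1}}{k_d}\le\frac1{2\sqrt{k_d}}+\frac9{4k_d}.$$

We may assume $\Lambda\le1$. Take expectations in (6), first conditionally on $\theta_i$, and sum over $i$. Since $1-\rho\le\Delta/B$, we obtain $W(\mathcal E)\ge(1-\Lambda)W^*$. □

### B. Proof of Proposition 1

The community maximizes a concave Lipschitz function over a polytope, so the multipliers exist. The optimality conditions say that $z_i$ maximizes $U_i(\zeta)-\pi_i\zeta$ within member $i$'s own limits.

Complementary slackness gives $\sum_{i\in C}A_i=\sum_S\mu_Sz(S)$. The payments therefore sum to $\pi_Cz(C)=P^{\rm NEM}(z(C))$.

Any standalone choice $\zeta$ remains available to member $i$ and lies in $[\underline z_{iS},\overline z_{iS}]$ for every $S\ni i$. It costs $\pi_i\zeta-A_i\le\pi_C\zeta\le P^{\rm NEM}(\zeta)$, which proves individual rationality. □

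### C. Proof of Theorem 1

*Part 1.* Take $d=1$ and $k_1=B^{2/3}/4$ in (5).

*Part 2.* It suffices to treat large $B$, since $C_d$ can be enlarged. Let $L:=\ln B$ and $K:=B\delta_d(B)$, so that

$$K^{2-2^{-d}}=B\,L^{1/2-2^{-d}}.\tag{7}$$

Set $\kappa_1:=K$ and $\kappa_{\ell+1}:=K\sqrt{\kappa_\ell/L}$. Then $\kappa_\ell=K^{2-2^{1-\ell}}L^{-(1-2^{1-\ell})}$ increases with $\ell$, and (7) gives $\kappa_d^{-1/2}=\delta_d(B)$.

Let $k_\ell$ be the power of two in $[\kappa_\ell,2\kappa_\ell)$, and let $\gamma_\ell:=\sqrt L$. Then $\gamma_\ell k_{\ell+1}/\sqrt{k_\ell}\le2K$, so $\Delta\le20dK$. Each exponential term in (5) is at most $1/B$, and the last two terms total at most $3\delta_d(B)$. Hence $\Lambda\le23d\,\delta_d(B)$.

*Part 3.* Let $n:=\lfloor\log_2B\rfloor$ and $\alpha_j:=\min\{2^j+2j-1,\lceil n/2\rceil\}$ for $j\ge0$. Let $J$ be the first index with $\alpha_J=\lceil n/2\rceil$, so that $J\le\log_2n$. Take

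$$d:=J+1,\qquad k_{d-j}:=2^{n-\alpha_j}\ \ (0\le j\le J),\qquad\gamma_{d-j}:=\sqrt{\alpha_j}\ \ (1\le j\le J).$$

Then $k_1=2^{\lfloor n/2\rfloor}\in[\sqrt B/2,\sqrt B]$, $k_d\in(B/2,B]$, and $1\le\gamma_\ell\le\sqrt{k_1}$.

For $j<J$ we have $\alpha_{j+1}\le2^{j+2}$ and $\alpha_{j+1}-2\alpha_j\le3-2j$. With $\ell=d-j-1$, this gives

$$\frac{\gamma_\ell k_{\ell+1}}{\sqrt{k_\ell}}=\sqrt{\alpha_{j+1}}\;2^{(n+\alpha_{j+1}-2\alpha_j)/2}\le2^{(5-j)/2}\sqrt B.$$

Thus $\Delta=O(\sqrt B)$. The exponential terms in (5) equal $2^{-n/2}(\sqrt2/e)^{\alpha_j}$ with distinct integers $\alpha_j$, so they sum to $O(B^{-1/2})$. The last two terms are also $O(B^{-1/2})$. □

### D. Lemma 4 and Its Proof

The *tapered feeder* is a path with $N:=4\lceil B\rceil$ members, numbered here from the far end. The line that serves $[t]$ has limit $\max\{N/4,t/2\}$. Member $i$ can export $x_i\in[0,\xi_i]$ with $V_i(x_i)=x_i$, where the $\xi_i\in\{0,1\}$ are independent fair coins.

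Let $M:=\max_{0\le t\le N}(\xi([t])-t/2)$. Curtailing the $M$ farthest available units is feasible, and Doob's $L^2$ inequality gives $\mathbb EM\le\sqrt N$. Hence

$$N/2-\sqrt N\le W^*\le N/2.\tag{8}$$

**Lemma 4** (Separation of scales). *Suppose that a safe weighted system of depth at most $d$ on the tapered feeder has welfare at least $N/2-K$, where $K\ge1$. Let $D:=d+1$ and $A:=2^{20}D^6K$. Define*

$$s_0:=1,\qquad s_{\ell+1}:=A\sqrt{s_\ell/g_\ell}\quad(0\le\ell\le d),$$

*where each $g_\ell$ is an integer in $[1,s_\ell]$ such that $g_\ell=1$ or $24^{g_\ell}A\sqrt{s_\ell}\le N$. Then $\max_{\ell\le d+1}s_\ell>N$.*

*Proof:* Suppose that every $s_\ell\le N$. Write all limits, including the member-level ones, as $a_r^\top x\le c_r$. Each member occurs in at most $D$ of them. Let $x$ be the optimal compliant schedule as a function of $\xi$, and set

$$y:=\mathbb Ex,\qquad\eta:=\tfrac12\mathbf 1-y\ge0.$$

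Then $y$ satisfies every limit, and $\eta(\mathcal N)\le K$.

*Step 1: Classes.* The *class* with label $(r,q)$, where $q\in\mathbb Z$, is the set $S=\{j:2^q\le a_{rj}<2^{q+1}\}$, if this set is nonempty. Each member lies in at most $D$ classes, of which at most $d$ have size greater than one. Define

$$\hat\eta(S):=2^{-q}\sum_{j:\ a_{rj}\le8D2^q}a_{rj}\eta_j.$$

Summing a geometric series in $q$ for each pair $(r,j)$ gives $\sum_S\hat\eta(S)\le16D^2K$. Let $\varepsilon:=128D^3K/N$, and call $S$ *lossy* if $\hat\eta(S)>\varepsilon|S|$. Lossy classes contain at most $N/(8D)$ members in total.

Fix $\ell\le d$, and write $s:=s_\ell$, $s':=s_{\ell+1}$, and $g:=g_\ell$. Call a member *uncovered* if it lies in no class of size in $(s,s']$. We will prove that

$$\text{at most }3N/(8D)\text{ members of }(N/2,N]\text{ are uncovered.}\tag{9}$$

Let

$$w:=\lfloor s'/(16D^2)\rfloor=\lfloor2^{16}D^4K\sqrt{s/g}\rfloor.$$

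Discard the members of lossy classes, and the $2w$ highest-numbered members of each class larger than $s'$. There are at most $DN/s'$ such large classes, so at most $2N/(8D)$ members are discarded altogether.

*Step 2: A certificate of safety.* Fix an integer $t\in(N/2,N]$. Safety and linear programming duality give multipliers $\lambda_r\ge0$ with

$$h:=\sum_r\lambda_ra_r\ge\mathbf 1_{[t]},\qquad\sum_r\lambda_rc_r\le t/2.$$

Since $h^\top y\le t/2$ and $y([t])\ge t/2-K$, we have $(h-\mathbf 1_{[t]})^\top y\le K$. Let $H$ be the set of members at which $h-\mathbf 1_{[t]}$ is at least $1/(2D)$. Then

$$y(H)\le2DK,\qquad|H|=2y(H)+2\eta(H)\le6DK\le w.$$

Obtain $b_r$ from $\lambda_ra_r$ by setting the entries greater than $4$ to zero, and let

$$\tau_r:=\lambda_rc_r-b_r^\top y+b_r^\top\eta.$$

The inequality $b_r^\top x\le\lambda_rc_r$ always holds. Consequently,

$$\tau_r\ge b_r^\top\eta\ge0,\qquad\tau_r\ge\lambda_rc_r-\tfrac12b_r^\top\mathbf 1.\tag{10}$$

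The vector $\sum_rb_r$ is at most $4D$ everywhere. It is at least $1$ on $[t]\setminus H$, where $h<3/2$ and no entry was removed. Hence

$$\sum_r\tau_r\le t/2-y([t]\setminus H)+4DK\le7DK.\tag{11}$$

*Step 3: Members near the line lie in small classes.* Call the class $(r,q)$ *active* if $1/(2D)<\lambda_r2^q\le2$. Each limit has at most $\lceil\log_24D\rceil\le2D$ active classes. On an active class, $b_r$ exceeds $1/(2D)$.

Let $i\in(t-w,t]\setminus H$ be uncovered and not discarded. Some $r$ has $1/D\le\lambda_ra_{ri}<3/2$, so $i$ lies in an active class $S$. Every member of $S$ beyond $t$ belongs to $H$. Thus fewer than $2w$ members of $S$ follow $i$.

As $i$ was not discarded, $S$ is not lossy and $|S|\le s'$. As $i$ is uncovered, it follows that $|S|\le s$.

*Step 4: Small classes are costly.* Let $S$ be an active class with label $(r,q)$ that is not lossy and has size $n\le s$. Set

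$$u:=\tfrac14\sqrt{n\min\{g,n\}}\ \ge\ \tfrac14n\sqrt{g/s}.$$

By Lemma 3(b), the event $\{\xi(S)\ge n/2+u\}$ has probability at least $24^{-g}$. Conditionally on this event, $\xi_j$ has mean at least $1/2+u/n$ for $j\in S$, by symmetry, and mean $1/2$ for $j\notin S$. The nonnegative variable $\xi_j-x_j$ has conditional mean at most $24^g\eta_j$. Taking the conditional expectation of $b_r^\top x\le\lambda_rc_r$ and using (10), we get

$$\tau_r\ge\frac u{2D}-24^g\,b_r^\top\eta.$$

If $g=1$, the bound $b_r^\top\eta\le\tau_r$ yields $\tau_r\ge u/(50D)$.

If $g>1$, note that the entries retained in $b_r$ satisfy $a_{rj}\le8D2^q$, and that $\lambda_r\le2^{1-q}$. Hence $b_r^\top\eta\le2\hat\eta(S)\le2\varepsilon n$. The hypothesis on $g$ now gives

$$24^g\,b_r^\top\eta\le\frac{2\varepsilon nN}{A\sqrt s}=\frac n{4096D^3\sqrt s}\le\frac u{4D}.$$

In both cases $\tau_r\ge u/(50D)$, and therefore $n\le200D\sqrt{s/g}\;\tau_r$.

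*Step 5: Counting.* By (11), the classes of Step 4 have total size at most

$$200D\sqrt{s/g}\cdot2D\cdot7DK=2800D^3K\sqrt{s/g}.$$

Adding $|H|$, the window $(t-w,t]$ contains at most $2806D^3K\sqrt{s/g}\le w/(8D)$ uncovered members that were not discarded. The interval $(N/2,N]$ is covered by $\lceil N/(2w)\rceil\le N/w$ such windows. Together with the discarded members, this proves (9).

Summing (9) over $\ell=0,\ldots,d$ excludes at most $3N/8$ of the $N/2$ members. Some member therefore lies in a class of size in $(s_\ell,s_{\ell+1}]$ for every $\ell$. These are $d+1$ distinct classes of size greater than one, which contradicts the depth bound. □

### E. Proof of Theorem 2

*Part 1.* Place $N>B$ members behind one line with limit $B$. Each independently has one unit to export with probability $B/N$, and $V_i(x)=x$. Safe member-level OEs sum to at most $B$, so their welfare is at most $B^2/N$. Meanwhile $W^*\ge1-e^{-B}$. Let $N\to\infty$.

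*Part 2.* Use the tapered feeder. Fix $d$, and let $K:=cN\delta_d(B)$ for a small constant $c>0$. In Lemma 4, choose $g_0=g_d=1$ and $g_\ell=g:=\lfloor2^{-d-3}\ln N\rfloor$ for $0<\ell<d$. Then

$$s_\ell=A^{2-2^{1-\ell}}g^{-(1-2^{1-\ell})}\quad(1\le\ell\le d),\qquad s_{d+1}=A^{2-2^{-d}}g^{-(1/2-2^{-d})}.$$

By (7), $s_{d+1}\le N$ for all large $B$, provided that $c$ is small enough in terms of $d$. For $1\le\ell\le d$ and large $B$,

$$g\le s_\ell\le N^{1-1/(2^{d+1}-1)+o(1)}\le N.$$

Since $24^g\le N^{2^{-d-1}}$, we also have $24^gA\sqrt{s_\ell}=24^g\sqrt g\,s_{\ell+1}\le N$ for $0<\ell<d$.

The choices of $g_\ell$ are thus admissible, and no $s_\ell$ exceeds $N$. By Lemma 4, every safe weighted system of depth at most $d$ has welfare below $N/2-K$. By (8), its loss is at least $2(K-\sqrt N)/N\ge c\,\delta_d(B)$ for large $B$.

For the claim on depth, let $d$ vary with $B$. A loss of $O(B^{-1/2})$ allows $K=O(\sqrt N)$ in Lemma 4. Taking every $g_\ell=1$ gives

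$$2^{20}D^6K>N^{1/(2-2^{-d})}\ge N^{1/2+2^{-d-2}}.$$

Hence $\ln N=O(2^d\ln(d+2))$, so $d\ge(1-o(1))\log_2\log_2B$.

*Part 3.* Two identical lines in series feed a near bus and a far bus, with member sets $G_1$ and $G_2$ of size $n:=\lceil4B/3\rceil$ each. Let $\beta:=\mathbf 1_{G_1}+2\cdot\mathbf 1_{G_2}$. The voltage limit is $\beta^\top x\le3n/2$, which gives headroom $3n/4\ge B$. Members import $x_i\in[0,\xi_i]$, where the $\xi_i$ are independent fair coins, and $V_i(x_i)=\beta_ix_i$. By the central limit theorem,

$$\tfrac32n-W^*=\tfrac12\mathbb E\big|\beta^\top\xi-\tfrac32n\big|=(\sqrt5+o(1))\sqrt{n/(8\pi)}.\tag{12}$$

For a safe system with limits $x(S)\le c_S$, duality gives $\lambda_S\ge0$ with $h:=\sum_S\lambda_S\mathbf 1_S\ge\beta$ and $\sum_S\lambda_Sc_S\le3n/2$. A limit on $S$ remains valid on its subsets. Split each $\lambda_S$ among the subsets of $S$ according to the distribution that keeps each member $i$ independently with probability $\beta_i/h_i$. This yields a family of valid limits, possibly with repeated sets, for which $h=\beta$.

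Let $x$ be the optimal compliant schedule and $K:=3n/2-W(\mathcal E)$. Since $x(S)\le\min\{c_S,\xi(S)\}$,

$$K\ge\sum_S\lambda_S\mathbb E[c_S-x(S)]\ge\sum_S\lambda_S\mathbb E(c_S-\xi(S))^+,$$

$$K=\sum_S\lambda_S\mathbb E[\xi(S)-x(S)]\ge\sum_S\lambda_S\mathbb E(\xi(S)-c_S)^+.$$

Add these inequalities. As $|S|/2$ is a median of $\xi(S)$,

$$2K\ge\sum_S\lambda_S\,\mathbb E\big|\xi(S)-|S|/2\big|.$$

Each expectation is asymptotic to $\sqrt{|S|/(2\pi)}$ as $|S|\to\infty$, and is at least $1/2$ for nonempty $S$. Uniformly in $S$, it is therefore at least $(1-o(1))(2\pi)^{-1/2}$ times

$$\min\Big\{\sqrt{|S|},\frac{|S|}{\sqrt n}\Big\}\ \ge\ \frac{|S\cap G_2|+(\sqrt2-1)|S\cap G_1|}{\sqrt n}.$$

The last inequality is immediate for $|S|\le n$. For $|S|>n$, it follows from $|S\cap G_2|\le n$ and the concavity of the square root on $[n,2n]$.

Summing with weights $\lambda_S$ and using $h=\beta$ gives $K\ge(1+\sqrt2-o(1))\sqrt{n/(8\pi)}$. By (12) and $W^*\le3n/2$, the loss is at least

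$$\frac{2(1+\sqrt2-\sqrt5-o(1))}{3\sqrt{8\pi n}},$$

which exceeds $0.02B^{-1/2}$ for large $B$. □

### F. Proof of Theorem 3

If $N\le B$, one community with OE $[-N,N]$ is safe and optimal. Assume $N>B$, and let $\omega:=B^{1/4}$. We treat the case $y(I)\ge-\omega$. The other case is symmetric, with $\pi^-$ in place of $\pi^+$.

Take the parameters from part 2 or part 3 of the proof of Theorem 1, again assuming $B$ large in part 2. The sizes are integers with $\sqrt B/2\le k_1\le k_d\le B$, so $\omega\le2\sqrt{k_1}\le\Delta$. Set $\rho:=1-2\Delta/B$. We may assume $\rho\ge0$, since otherwise $\Lambda>1/2$ and zero envelopes suffice, as $W^*\le2\bar\pi N$.

*Construction.* Let $y'_i\ge0$ be the increments of the running maximum $\max_{0\le j\le i}y([j])$. This maximum exceeds $y([i])$ by at most $\omega$, so $|y'(I)-y(I)|\le\omega$ for every interval $I$. The tier-$\ell$ groups are successive blocks of $k_\ell$ members, the last possibly shorter. Impose $|z_i|\le1$ and

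$$-\rho m_\ell\le z(S)\le\rho\big(y'(S)+m_\ell\big).$$

*Safety.* Split $T_e$ into maximal blocks and at most $2k_1$ single members. Counting blocks as in Lemma 1,

$$-B\le-\Delta\le z(T_e)\le\rho y'(T_e)+\Delta\le\rho f_e(y)+(1-\rho)B.$$

Since $f(y)\in\mathcal G^+$, safety follows from (2) and Definition 1.

*Welfare.* Let $V_i(z):=U_i(z)-\pi^+z$, which is $2\bar\pi$-Lipschitz, and let $\tilde z_i:=\mathbb E[z_i^*\mid\theta_i]$. Since $P^{\rm NEM}(z)\ge\pi^+z$, Jensen's inequality gives $W^*\le\sum_i\mathbb EV_i(\tilde z_i)$.

The schedule $\rho\tilde z$ violates the OE of a tier-$\ell$ block $S$ by at most $(|\tilde z(S)-y(S)|+\omega-m_\ell)^+$. Let $\nu_\ell$ be the total violation over the at most $2N/k_\ell$ blocks of tier $\ell$. Lemma 3(a), and the variance bound for $\ell=d$, give

$$\mathbb E\nu_\ell\le\frac{4Ne^{-\gamma_\ell^2}}{\sqrt{k_\ell}}\quad(\ell<d),\qquad\mathbb E\nu_d\le\frac{6N}{\sqrt{k_d}}.$$

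Repair the violations tier by tier, starting at tier 1. To move a block's sum toward zero, distribute the change among its sub-blocks whose sums have the same sign, taking none past zero, and continue down to the members. Every OE and every $\mathcal Z_i$ contains zero, so earlier repairs are preserved. The $\ell_1$ movement equals the violation removed.

The cumulative movement through tier $\ell$ thus satisfies $M_\ell\le2M_{\ell-1}+\nu_\ell$, and so $M_d\le\sum_\ell2^{d-\ell}\nu_\ell$. With the parameters of part 2, $\mathbb EM_d=O(N\delta_d(B))$ for fixed $d$. With those of part 3, $\mathbb EM_d=O(NB^{-1/2})$, because $\alpha_j\ge2^{j-1}$ for $1\le j\le J$ keeps $\sum_j2^j(\sqrt2/e)^{\alpha_j}$ bounded.

After the repair, every community has $z(C)\ge0$ and pays $\pi^+z(C)$. Hence

$$W^*-W(\mathcal E)\le2\bar\pi\big(2\Delta N/B+\mathbb EM_d\big),$$

which has the claimed order. □

### G. Proof of Proposition 2

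Let $\rho:=1-2k/B$. At most two communities straddle $T_e$, so every compliant $x$ satisfies $x(T_e)\le\rho x'(T_e)+(1-\rho)B$. Safety follows from (2).

Let $D_C(p)$ be the total quantity that the members of $C$ value, under $V_i$, at a marginal rate above $p$. The community's best welfare under an OE $Z$ is

$$F_C(Z)=\int_0^{2\bar\pi}\min\{Z,D_C(p)\}\,dp.$$

Let $\hat D_C$ and $\hat F_C$ denote the same functions for the sampled profile. For every $Z\ge0$,

$$F_C(\rho Z)\ge\rho F_C(Z)\ge\rho\hat F_C(Z)-\int_0^{2\bar\pi}\big(\hat D_C(p)-D_C(p)\big)^+dp.$$

The difference $\hat D_C(p)-D_C(p)$ has mean zero and variance at most $k$. Also, $\sum_C\hat F_C(x'(C))$ is at least the sampled optimum, whose mean is $W^*$. Summing over the at most $2N/k$ communities gives

$$\mathbb EW(\mathcal E)\ge\rho W^*-4\bar\pi N/\sqrt k.$$

The claim follows from $W^*\le2\bar\pi N$. □
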